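\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\RV}{\mathcal{RV}}
\newcommand{\MRV}{\mathcal{MRV}}
\newcommand{\MME}{\mathrm{MME}}
\newcommand{\MES}{\mathrm{MES}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\la}{\leftarrow}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dx}{\,\mathrm{d}x}
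\newcommand{\cinP}{\stackrel{P}{\to}}
\newcommand{\ov}{\overline}
\newcommand{\wh}{\widehat}

\title{Risk contagion under hidden regular variation:\\ a proof by dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Marginal Mean Excess} (MME) and the \emph{Marginal Expected
Shortfall} (MES) describe how large one risk is on average when a second risk
is extreme. Das and Fasen-Hartmann found their asymptotic behavior under hidden
regular variation and two integrability conditions. We derive both limits from
one pointwise inequality: the truncated payoff lies between a continuous
function and a slight dilation of the same function. By homogeneity, the two
bounds have almost the same integral under the limit measure, and monotone
convergence finishes the proof. The inequality also shows that the
integrability conditions are necessary for convergence as the threshold grows.
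Together with Chebyshev's inequality it gives the consistency of the empirical
estimators, with no use of random measures or function spaces. We also point
out two tacit conditions in the original statements.

\medskip\noindent
\emph{AMS subject classifications:} Primary 60G70, 62G32.\\
\emph{Keywords:} asymptotic tail independence, consistency, expected shortfall,
hidden regular variation, mean excess, systemic risk.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two heavy-tailed risks may be very unlikely to be extreme together, and yet a
high value of one may raise the mean of the other without bound. This matters
in the assessment of systemic risk, where $Z_1$ is the loss of an institution
and $Z_2$ is that of the market. Let $\bZ=(Z_1,Z_2)\in[0,\infty)^2$ and write
\[
 \VaR_{1-p}(Z_2):=\inf\{x:\Pr(Z_2>x)\le p\},\qquad 0<p<1,
\]
for the Value-at-Risk. We consider two measures of contagion and treat them
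together.

\begin{Definition}[MME and MES]
Let $\E Z_1<\infty$. For $c\in\{0,1\}$ and $0<p<1$ put
\[
 \theta_c(p):=\E\big[(Z_1-ct)_+\,\big|\,Z_2>t\big],
 \qquad\text{where } t=\VaR_{1-p}(Z_2).
\]
The \emph{Marginal Mean Excess} is $\MME(p):=\theta_1(p)$, and the
\emph{Marginal Expected Shortfall} is $\MES(p):=\theta_0(p)$.
\end{Definition}

For tail dependent risks, $\MES(p)$ grows like a constant multiple of
$\VaR_{1-p}(Z_1)$; see \cite{CEHZ}. Under asymptotic tail independence that
constant is zero. The correct rate was found by Das and Fasen-Hartmann
\cite[Theorems 3.1 and 3.5]{DF18} for vectors with hidden regular variation in
the sense of \cite{Res02}. If $b_0$ and $\nu_0$ are the hidden scaling function
and limit measure, their result is
\begin{equation}\label{eq:DF}
 \lim_{p\downarrow0}
 \frac{p\,b_0^{\la}(\VaR_{1-p}(Z_2))}{\VaR_{1-p}(Z_2)}\,\theta_c(p)
 =I_c:=\int_c^\infty\nu_0\big((x,\infty)\times(1,\infty)\big)\dx,
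 \qquad 0<I_c<\infty,
\end{equation}
under one integrability condition for the MME and two for the MES.

The proof in \cite{DF18} writes the risk measure as an integral of ratios of
joint tail probabilities and moves the limit inside. It uses convergence on
rectangles for the integrand, dominated convergence on bounded intervals,
Fatou's lemma for the finiteness of $I_c$, and an iterated limit. The companion
paper \cite{DF19} applies \eqref{eq:DF} to many models and gives versions for
copulas. Related limits for the MES, under different hypotheses, are obtained in
\cite[Proposition 2.1]{CM} by generalized dominated convergence, and in
\cite[Lemma 2.3]{KS} by weak convergence and uniform integrability.

In this paper we compare the payoff $(z_1-c)_+\ind_{\{z_2>1\}}$ directly with
continuous functions, to which the definition of regular variation applies as
it stands. The payoff is monotone, so a continuous lower bound for its
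truncation becomes an upper bound after a dilation by some $\lambda$ close to
$1$. Under $\nu_0$ this dilation costs exactly the factor $\lambda^{\alpha_0}$.
The existence, the value and the finiteness of the limit then follow from a
single chain of inequalities, for both risk measures. None of the Portmanteau
theorem, dominated convergence, Fatou's lemma or a theorem on uniform
integrability is needed. The same lower bound gives a short proof that the
empirical estimators are consistent.

The ingredients are classical. The truncation levels are those of \cite{DF18}.
Replacing an indicator by a ramp is familiar from proofs of the Portmanteau
theorem \cite[Chapter 1]{Bil}. In Section~\ref{sec:est} we use the truncation
proof of the weak law of large numbers, and we bracket an order statistic by
deterministic thresholds, as is done for the Hill estimator in
\cite[Chapter 4]{Res07}. Our contribution is to combine these devices with the
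dilation so that the other tools can be dropped.

Section~\ref{sec:prelim} contains the definitions and assumptions. The limit
theorem is proved in Section~\ref{sec:asymp}, where we also explain how the
factor $p$ in \eqref{eq:DF} must be read if $Z_2$ has atoms. Estimation is
treated in Section~\ref{sec:est}, and Section~\ref{sec:concl} concludes.
Statement numbers from \cite{DF18}, and our comments on those statements, refer
to its arXiv version.

Throughout, $x_+=\max(x,0)$, $\mu(g)=\int g\,\mathrm{d}\mu$, and $\cinP$ is
convergence in probability. The inverse of a non-decreasing function $h$ is
$h^{\la}(s)=\inf\{x\ge0:h(x)\ge s\}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Regular variation}

We write $h\in\RV_\rho$ if $h$ is measurable, eventually positive, and
$h(tx)/h(t)\to x^\rho$ as $t\to\infty$ for each $x>0$. Let
$\Esp_0=(0,\infty)^2$. A \emph{test function} is a bounded continuous function
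$g:[0,\infty)^2\to[0,\infty)$ which vanishes on $\{\min(z_1,z_2)\le\delta\}$
for some $\delta>0$. We call it \emph{monotone} if it is non-decreasing in each
coordinate. The following is the definition used in \cite{DF18}; see also
\cite{LRR}.

\begin{Definition}[Regular variation on $\Esp_0$]
Let $\alpha_0>0$ and let $b_0\in\RV_{1/\alpha_0}$ be non-decreasing. Let $\nu_0$
be a non-zero Borel measure on $\Esp_0$, finite on $(\delta,\infty)^2$ for all
$\delta>0$, with $\nu_0(\lambda A)=\lambda^{-\alpha_0}\nu_0(A)$ for all
$\lambda>0$ and Borel sets $A$. Then $\bZ\in\MRV(\alpha_0,b_0,\nu_0,\Esp_0)$
means that
\begin{equation}\label{eq:mrv}
 \lim_{s\to\infty}s\,\E\, g(\bZ/b_0(s))=\nu_0(g)
 \qquad\text{for every test function } g.
\end{equation}
\end{Definition}

For integrals, the homogeneity of $\nu_0$ reads
\begin{equation}\label{eq:hom}
 \nu_0\big(g(\lambda\,\cdot)\big)=\lambda^{\alpha_0}\nu_0(g).
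\end{equation}
The regular variation is called \emph{hidden} if $\bZ$ is also regularly
varying on $[0,\infty)^2\setminus\{(0,0)\}$ with a scaling function of larger
order than $b_0$.

\subsection{Assumptions}

Put
\[
 q(t):=\Pr(Z_1>t,Z_2>t),\qquad b_0:=(1/q)^{\la},\qquad
 b_2:=(1/\ov F_{Z_2})^{\la},
\]
where $\ov F_{Z_2}(t)=\Pr(Z_2>t)$. Thus $b_2(1/p)=\VaR_{1-p}(Z_2)$.

\begin{Assumption}\label{ass:A}
$\E Z_1<\infty$ and $\bZ\in\MRV(\alpha_0,b_0,\nu_0,\Esp_0)$.
\end{Assumption}

Under this assumption $b_0$ is unbounded, so $q(t)>0$ for all $t$.

\begin{Assumption}\label{ass:B}\mbox{}
\begin{itemize}
\item[(B1)] $\displaystyle\lim_{M\to\infty}\limsup_{t\to\infty}
   \int_M^\infty\frac{\Pr(Z_1>xt,Z_2>t)}{q(t)}\dx=0$.
\item[(B2)] $\displaystyle\lim_{M\to\infty}\limsup_{t\to\infty}
   \int_0^{1/M}\frac{\Pr(Z_1>xt,Z_2>t)}{q(t)}\dx=0$.
\end{itemize}
\end{Assumption}

Each of these is implied by its namesake in \cite{DF18}. There, Assumption~A
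also requires that the regular variation be hidden and restricts the indices
and the support of $Z_1$, while (B1) and (B2) have limits in place of upper
limits.

It is convenient to index \eqref{eq:mrv} by the threshold. For $t>0$ let
\[
 \mu_t(\cdot):=\Pr(\bZ/t\in\cdot\,)/q(t).
\]
This change of index is standard and is made without comment in \cite{DF18}. We
include its proof for completeness.

\begin{Lemma}\label{lem:index}
Under Assumption~\ref{ass:A}, as $t\to\infty$, we have $b_0^{\la}(t)q(t)\to1$,
and $\mu_t(g)\to\nu_0(g)$ for every monotone test function $g$.
\end{Lemma}

\begin{proof}
Fix $y>1$ and put $s=1/q(t)$. As $q$ is right-continuous,
$b_0(s)\le t<b_0(ys)$. For large $t$, regular variation gives
$b_0(s/y)<b_0(s)$. Hence $s/y\le b_0^{\la}(t)\le ys$, and
\[
 s\,\E\, g(\bZ/b_0(ys))\le\mu_t(g)\le s\,\E\, g(\bZ/b_0(s)).
\]
By \eqref{eq:mrv} the outer terms tend to $\nu_0(g)/y$ and $\nu_0(g)$. Let
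$y\downarrow1$.
\end{proof}

\section{Asymptotic behavior of the MME and the MES}\label{sec:asymp}

\subsection{The limit theorem}

Let $\bar p:=\Pr(Z_2>\VaR_{1-p}(Z_2))$ be the probability of the conditioning
event. It equals $p$ if $Z_2$ has a continuous distribution. The next theorem
gives \cite[Theorem 3.1]{DF18} for $c=1$ and \cite[Theorem 3.5]{DF18} for $c=0$.

\begin{Theorem}\label{thm:main}
Let Assumption~\ref{ass:A} and (B1) hold, and let $c\in\{0,1\}$. If $c=0$,
assume (B2) as well. Then $0<I_c<\infty$ and
\begin{equation}\label{eq:threshold}
 \lim_{t\to\infty}\frac{\E\big[(Z_1-ct)_+\ind_{\{Z_2>t\}}\big]}{t\,q(t)}=I_c.
\end{equation}
Consequently,
\begin{equation}\label{eq:level}
 \lim_{p\downarrow0}\frac{\bar p\,b_0^{\la}(b_2(1/p))}{b_2(1/p)}\,\theta_c(p)
 =\int_c^\infty\nu_0\big((x,\infty)\times(1,\infty)\big)\dx .
\end{equation}
\end{Theorem}

\begin{proof}
Let
\[
 f(\bz):=(z_1-c)_+\ind_{\{z_2>1\}}=\int_c^\infty\ind_{\{z_1>x,\,z_2>1\}}\dx,
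\]
and for $M>1$ let $r_M(\bz)$ be the part of this integral over
$x\notin[1/M,M]$. The ratio in \eqref{eq:threshold} is $\mu_t(f)$. By Tonelli's
theorem, $I_c=\nu_0(f)$, and the integrability hypothesis says that
$\varepsilon_M:=\limsup_{t\to\infty}\mu_t(r_M)\to0$ as $M\to\infty$.

In $f-r_M$ we replace the jump at $z_2=1$ by a ramp:
\[
 g_M(\bz):=\big(\min(z_1,M)-\max(c,1/M)\big)_+\cdot\min\big(1,M(z_2-1)_+\big).
\]
These are monotone test functions, and $g_M\uparrow f$ as $M\to\infty$. Put
$\lambda_M=1+1/M$. If $z_2>1$, the ramp equals $1$ at $\lambda_Mz_2$. Therefore
\begin{equation}\label{eq:key}
 g_M(\bz)\;\le\; f(\bz)-r_M(\bz)\;\le\; g_M(\lambda_M\bz).
\end{equation}
Integrating against $\mu_t$ and using Lemma~\ref{lem:index} and \eqref{eq:hom},
we get
\begin{equation}\label{eq:chain}
 \nu_0(g_M)\le\liminf_{t\to\infty}\mu_t(f)\le\limsup_{t\to\infty}\mu_t(f)
 \le\lambda_M^{\alpha_0}\,\nu_0(g_M)+\varepsilon_M .
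\end{equation}
By monotone convergence both ends tend to $I_c$ as $M\to\infty$, which proves
\eqref{eq:threshold}. The right end is finite for large $M$, so $I_c<\infty$.
Also $f>0$ on $(1,\infty)^2$, and this set is not $\nu_0$-null because
countably many of its dilates cover $\Esp_0$. So $I_c>0$.

Finally, $t=b_2(1/p)\to\infty$ as $p\downarrow0$, and the expression under the
limit in \eqref{eq:level} is $b_0^{\la}(t)q(t)\mu_t(f)$. It tends to $I_c$ by
Lemma~\ref{lem:index}.
\end{proof}

\subsection{The role of the assumptions}

The left half of \eqref{eq:key} shows that Assumption~\ref{ass:B} cannot be
weakened.

\begin{Corollary}\label{cor:converse}
Let Assumption~\ref{ass:A} hold, and suppose that \eqref{eq:threshold} holds
with $I_c<\infty$. Then (B1) is satisfied, and if $c=0$, so is (B2).
\end{Corollary}

\begin{proof}
By \eqref{eq:key}, $r_M\le f-g_M$. Hence
$\varepsilon_M\le I_c-\nu_0(g_M)\to0$.
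\end{proof}

\begin{Remark}\label{rem:atoms}
The proof in \cite{DF18} identifies $\bar p$ with $p$ in its first display.
This is exact for continuous margins. If $\ov F_{Z_2}$ is regularly varying we
still have $\bar p\sim p$, because
\[
 \bar p=\ov F_{Z_2}(t)\le p<\ov F_{Z_2}(t/y)
 \qquad\text{for } t=b_2(1/p)>0 \text{ and every } y>1.
\]
In general, since $0<I_c<\infty$, \eqref{eq:level} shows that \eqref{eq:DF}
holds \emph{if and only if} $\bar p\sim p$. So Theorem~\ref{thm:main} covers
every case in which the original statements are true, and gives the right
normalization in the others. The following example shows that such other cases
exist.
\end{Remark}

\begin{Example}\label{ex:atoms}
Let $\Pr(X>x)=x^{-2}$ and $\Pr(V>x)=x^{-3}$ for $x\ge1$. Let $W$ take the
values $2^j$, $j=0,1,\ldots$, with $\Pr(W\ge2^j)=2^{-5j/2}$. Let the law of
$\bZ$ be the equal mixture of the laws of $(X,1)$, $(1,W)$ and $(V,V)$. All of
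Assumption~A of \cite{DF18} holds, with index $2$ on the punctured quadrant and
hidden index $\alpha_0=3$. For $t\ge1$ we have $q(t)=t^{-3}/3$ and
\[
 \frac{\Pr(Z_1>xt,Z_2>t)}{q(t)}=\max(x,1)^{-3}+t^3\Pr(W>t)\ind_{\{x<1/t\}},
 \qquad x>0.
\]
The last term has integral at most $t^{-1/2}$, so (B1) and (B2) hold, even with
limits in $t$. However, $\Pr(Z_2\ge2^j)/\Pr(Z_2>2^j)\to2^{5/2}>2$. For
$p=2\Pr(Z_2>2^j)$ and large $j$ we therefore have $\VaR_{1-p}(Z_2)=2^j$ and
$p=2\bar p$. Along these levels the expression in \eqref{eq:DF} tends to $2I_c$.
\end{Example}

\section{Estimation of MME and MES}\label{sec:est}

Let $\bZ_i=(Z_i^{(1)},Z_i^{(2)})$, $i=1,\ldots,n$, be independent copies of
$\bZ$. In this section we assume the hypotheses of Theorem~\ref{thm:main} and
that $\ov F_{Z_2}\in\RV_{-\beta}$ for some $\beta>0$. By
Remark~\ref{rem:atoms},
\begin{equation}\label{eq:a}
 \lim_{p\downarrow0}a(1/p)\,\theta_c(p)=I_c,
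 \qquad\text{where } a(s):=\frac{b_0^{\la}(b_2(s))}{s\,b_2(s)}.
\end{equation}
We use one textbook fact: if $h\in\RV_\rho$ is non-decreasing and $\rho>0$,
then $h^{\la}\in\RV_{1/\rho}$; see \cite[Proposition 2.6]{Res07}. Together with
Lemma~\ref{lem:index} it gives $q\in\RV_{-\alpha_0}$.

\subsection{Empirical estimators for the MME and the MES}

Let $T_n$ be the $k$-th largest of $Z_1^{(2)},\ldots,Z_n^{(2)}$. The empirical
estimator of $\theta_c(k/n)$ is
\[
 \wh\theta_{c,n}:=\frac1k\sum_{i=1}^n\big(Z_i^{(1)}-cT_n\big)_+
 \ind_{\{Z_i^{(2)}>T_n\}}.
\]
Its consistency is \cite[Propositions 4.1 and 4.3]{DF18}. The proof there
combines weak convergence of the tail empirical measure, a converging-together
theorem, a Glivenko--Cantelli argument, convergence of the tail quantile
process, and continuity of composition in Skorokhod space. Here the bound
$g_M\le f$ and the monotonicity of $f$ replace all five.

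\begin{Proposition}\label{prop:emp}
Let $k=k(n)$ satisfy $k\to\infty$, $k/n\to0$ and $b_0^{\la}(b_2(n/k))/n\to0$.
Then, as $n\to\infty$,
\[
 a(n/k)\,\wh\theta_{c,n}\cinP I_c
 \qquad\text{and}\qquad
 \wh\theta_{c,n}/\theta_c(k/n)\cinP1 .
\]
\end{Proposition}

\begin{proof}
For $u>0$ put $S_n(u):=n^{-1}\sum_{i=1}^nf(\bZ_i/u)$, and define $G_n(u)$ in
the same way with $g_M$ in place of $f$.

\smallskip\noindent\textbf{Step 1.}
Let $u=u_n\to\infty$ be deterministic with $nq(u)\to\infty$. Since
$0\le g_M\le M$, the variable $G_n(u)/q(u)$ has mean $\mu_u(g_M)\to\nu_0(g_M)$
and variance at most $M\mu_u(g_M)/(nq(u))\to0$. The difference
$(S_n(u)-G_n(u))/q(u)$ is non-negative, and by \eqref{eq:threshold} its mean
tends to $I_c-\nu_0(g_M)$. Hence
\[
 \limsup_{n\to\infty}\E\left|\frac{S_n(u)}{q(u)}-I_c\right|
 \le2\big(I_c-\nu_0(g_M)\big).
\]
Letting $M\to\infty$ gives $S_n(u)/q(u)\cinP I_c$.

\smallskip\noindent\textbf{Step 2.}
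Let $t=b_2(n/k)$, so that $nq(t)\to\infty$ by Lemma~\ref{lem:index}. For $x>0$,
the number $N_n(x)$ of indices $i$ with $Z_i^{(2)}>xt$ is binomial with mean
$n\ov F_{Z_2}(xt)\sim kx^{-\beta}$. Thus $N_n(x)/k\cinP x^{-\beta}$ by
Chebyshev's inequality. Fix $y>1$. With probability tending to one,
$N_n(y)<k<N_n(1/y)$. On this event $t/y<T_n\le yt$, and since $S_n$ is
non-increasing,
\[
 \frac{S_n(yt)}{q(t)}\le\frac{S_n(T_n)}{q(t)}\le\frac{S_n(t/y)}{q(t)} .
\]
By Step 1 and $q\in\RV_{-\alpha_0}$, the outer terms tend in probability to
$y^{-\alpha_0}I_c$ and $y^{\alpha_0}I_c$. As $y>1$ is arbitrary,
$T_n/t\cinP1$ and $S_n(T_n)/q(t)\cinP I_c$. Therefore
\[
 a(n/k)\,\wh\theta_{c,n}
 =b_0^{\la}(t)q(t)\cdot\frac{T_n}{t}\cdot\frac{S_n(T_n)}{q(t)}\cinP I_c .
\]
The second assertion now follows from \eqref{eq:a}.
\end{proof}

\subsection{Estimators based on extreme value theory}

Let $\gamma=(\beta+1-\alpha_0)/\beta$, so that $L(s):=s^\gamma a(s)$ is slowly
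varying. Given estimators $\wh\alpha_{0,n}$ and $\wh\beta_n$ of the two
indices, the estimator of $\theta_c(p_n)$ proposed in \cite{DF18} is
\[
 \wh\theta_{c,n}(p_n):=d_n^{\,\wh\gamma_n}\,\wh\theta_{c,n},
 \qquad d_n:=\frac{k}{np_n},
 \qquad \wh\gamma_n:=\frac{\wh\beta_n+1-\wh\alpha_{0,n}}{\wh\beta_n}.
\]

\begin{Corollary}\label{cor:evt}
Let $k$ be as in Proposition~\ref{prop:emp}. Suppose that $d_n\to\infty$,
$(\wh\alpha_{0,n}-\alpha_0)\ln d_n\cinP0$ and
$(\wh\beta_n-\beta)\ln d_n\cinP0$. Then
$\wh\theta_{c,n}(p_n)/\theta_c(p_n)\cinP1$ if and only if
\begin{equation}\label{eq:L}
 L(1/p_n)/L(n/k)\to1.
\end{equation}
\end{Corollary}

\begin{proof}
We have
\[
 \frac{\wh\theta_{c,n}(p_n)}{\theta_c(p_n)}
 =d_n^{\,\wh\gamma_n-\gamma}\cdot
 \frac{a(n/k)\,\wh\theta_{c,n}}{a(1/p_n)\,\theta_c(p_n)}\cdot
 \frac{L(1/p_n)}{L(n/k)} .
\]
The first factor tends to $1$ in probability because $\gamma$ is a locally
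Lipschitz function of $(\alpha_0,\beta)$. So does the second, by
Proposition~\ref{prop:emp} and \eqref{eq:a}.
\end{proof}

\begin{Remark}
This factorization is essentially the one in \cite[Theorem 4.5]{DF18}. That
theorem lists neither $b_0^{\la}(b_2(n/k))/n\to0$ nor \eqref{eq:L} as a
hypothesis, but its proof uses both. Condition \eqref{eq:L} holds if $L$ has a
finite positive limit. It does not follow from slow variation alone.

To see this, take Example~\ref{ex:atoms} with $W=1$ and $V=U^{1/3}(1+\ln U)$,
where $\Pr(U>x)=1/x$ for $x\ge1$. The integrand in Assumption~\ref{ass:B} is
now $\Pr(V>t\max(x,1))/\Pr(V>t)$, so (B2) is immediate and (B1) follows from
Karamata's theorem. Here $\alpha_0=\beta=3$ and
$b_0(s)=b_2(s)\sim(s/3)^{1/3}\ln s$, whence $L(s)\sim3^{1/3}/\ln s$. For
$k=\lfloor\sqrt n\rfloor$ and $p_n=1/n$ we obtain
$\wh\theta_{c,n}(p_n)/\theta_c(p_n)\cinP1/2$, even when both indices are known.
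\end{Remark}

\section{Conclusion}\label{sec:concl}

The limits of the MME and the MES both follow from the inequality
\eqref{eq:key}, the homogeneity of $\nu_0$ and monotone convergence. Its two
halves give the limit theorem. Its lower half then gives the necessity of the
integrability conditions and the law of large numbers behind the empirical
estimators. Only regular variation on $(0,\infty)^2$ enters, so the argument
applies whether or not the two risks are asymptotically tail independent.

\end{document}
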